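# When the Policy Must Be Data: An Exponential Separation between Replay and Recursive Actor Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An actor can keep its experience in a replay buffer or fold it into parameters, as PPO and policy mirror descent do. We prove that the first choice can be exponentially more sample efficient. For every fixed $k$, we construct deterministic two-action MDPs of horizon $n+1$ whose optimal policy and optimal value function are described by $n$ bits. Regularized Dual Averaging Actor Critic (RDA2C), with Monte Carlo labels and exact least squares over a nonconvex class with $n$ binary parameters, solves them by collecting and storing $O(n^k)$ episodes. Every agent that carries at most $n^k$ bits between rounds of data collection needs $2^{\Omega(n/\log n)}$ episodes, whatever its update rule, policy class, batch size, and computing power. Polynomial sample complexity requires as many bits as the whole buffer, up to a polylogarithmic factor. On a second family, where the regression takes polynomial time, the optimal number of episodes with $n\log n\le m\le n^2$ bits is $2^{\widetilde\Theta(n^2/m)}$. In contrast, if the environment lies in a known finite model class, one stored model and a fixed random seed can replace the buffer at polynomial cost in samples.

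## 1 Introduction

Experience replay is a standard component of reinforcement learning (Lin, 1992; Mnih et al., 2015), yet many successful methods do without it. Natural policy gradient, PPO, and mirror descent policy optimization collect a batch, update their networks, and discard the batch (Kakade, 2001; Schulman et al., 2017; Tomar et al., 2022).

Peng, Gordon, and Brantley (2026) advocate the opposite design, which they call *policy as data*. Their algorithm, RDA2C, stores advantage-labeled samples, fits one score model to the pooled buffer, and reads the policy from the fit. Retaining old labels helps in their experiments, but their analysis proves no advantage over recursive updates. This leaves a basic question open. Does the buffer hold something that a well-designed parameter update cannot keep?

There are two reasons to expect that it does not. A learner that needs many samples at once can enlarge its batch. A learner that has forgotten something can collect it again, because the environment does not change. The first remedy defeats the memory lower bounds for supervised learning (Raz, 2016). The second defeats those for continual learning (Chen et al., 2022).

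We show that both remedies can fail. Collecting a sample again requires a policy that reaches it, and finding that policy may require earlier samples that have also been forgotten. In our MDPs, the agent writes an $n$-bit key and sees only the first test that the key fails in a fixed, hidden suite. Regression on the stored failures produces a key that avoids them all. An agent with a small memory must rediscover old failures at many nested scales, and each scale doubles its cost.

- **An exponential separation.** On suites of $\Theta(D)$ tests, RDA2C with exact regression needs $O(D)$ episodes. An agent that retains $m$ bits between rounds needs $\exp\big(\Omega(Dn/((m+D)\log D))\big)$ episodes. Since $D$ can be any polynomial in $n$, no fixed polynomial in the size of the actor and critic is enough memory.
- **The exchange rate between memory and samples.** For parity tests, we match the exponent of the lower bound up to a factor of $O(\log^2 n)$.
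- **A substitute for replay.** Given a finite model class containing the environment, any learner can be simulated by an agent that stores one model. The overhead in samples is polynomial, although the computation need not be.

## 2 Preliminaries

We consider episodic MDPs with finite state, action, and reward sets. The expected return of a policy is $J(\pi)$, and $Q^\star$ is the optimal action-value function. In our constructions all episodes have the same length and only the last step is rewarded, so discounting would only rescale $J$.

Logarithms are in base two. The size parameter $n$ is always sufficiently large, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.

## 3 Background

### 3.1 Replay-based dual averaging

In round $t$, RDA2C runs its current policy and adds triples $(s,a,\widehat A)$ to a buffer $\mathcal B_t$. The label $\widehat A$ estimates the advantage of the policy that collected the sample and is never recomputed. The next policy is defined by
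$$
\theta_{t+1}\in\arg\min_\theta\sum_{(s,a,\widehat A)\in\mathcal B_t}\big(Z_\theta(s,a)-\widehat A\big)^2,
\qquad
\pi_{t+1}(\cdot\mid s)=\operatorname{softmax}\big(Z_{\theta_{t+1}}(s,\cdot)/\alpha_t\big),
\tag{1}
$$
where $Z_\theta$ is the score model and $\alpha_t$ is a temperature.

### 3.2 Recursive actor updates

We restrict a recursive method only through the information that it carries forward.

**Definition 3.1 ($m$-bit agent).** The agent has a state $\sigma_t\in\{0,1\}^m$ with a fixed initial value. It also has a read-only random seed $\omega$ of any length, independent of the MDP. In round $t$ it does the following.

1. From $(\omega,t,\sigma_t)$ it computes a nonempty finite list of policies, and it runs each for one episode.
2. From $(\omega,t,\sigma_t)$ and all the resulting trajectories it computes $\sigma_{t+1}$.

Both computations are arbitrary and may depend on the family of MDPs being solved.

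The policies need not belong to any class. The current batch and the working memory used to process it are free. A method that adapts after every episode is covered by treating each episode as a round.

## 4 Test-Suite MDPs

### 4.1 Constructing the environment

A *key* is a string $\theta\in\{0,1\}^n$. A *test family* is a finite set of tests, together with a public rule that says whether a key passes a test. An *instance* is a list of tests $c_1,\dots,c_L$ such that exactly one key $x$ passes all of them. It defines a deterministic MDP with actions $\{0,1\}$ and horizon $n+1$.

- In the first $n$ steps the agent writes a key, one bit per action. The state is the prefix written so far.
- If the key is $x$, the next state is the *goal*, where either action earns reward $1$.
- Otherwise the next state is the first test $c_j$ that the key fails. There, action $0$ earns $1/2$ and action $1$ earns $0$.

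At a prefix $u$, the value $Q^\star(u,a)$ is $1$ if $ua$ is a prefix of $x$ and $1/2$ otherwise. At the last step, $Q^\star$ is the known reward. Thus the $n$ bits of $x$ determine $Q^\star$ and an optimal policy.

We use two test families. In both, $D$ is even and $L=32D$.

- **Parity tests.** A test is a pair $(a,b)\in\mathbb F_2^n\times\mathbb F_2$, and $\theta$ passes if $\langle a,\theta\rangle=b$. Here $n$ is a multiple of $8$ and $D=n/4$.
- **Sparse tests.** Here $n/4\le D\le2^{n/16}$. A test is a string of $O(n\log D)$ bits, and a random test rejects a given key with probability $\Theta(n/D)$. The rule is computable in polynomial time and is given in Appendix A.1.

An agent *solves a family in $N$ episodes* if, on every instance, it reaches the goal within its first $N$ episodes with probability at least $1/2$. This is a weak requirement, since an episode that misses the goal earns at most half of the optimal return.

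### 4.2 Fitting the stored failures

The score model has one parameter vector for each key. It is zero at the goal. At a prefix $u$ and at a test $c$, it is
$$
Z_\theta(u,a)=n\,(-1)^{a+\theta_{|u|+1}},
\qquad
Z_\theta(c,a)=
\begin{cases}
(-1)^a&\text{if $\theta$ passes $c$},\\
-(-1)^a&\text{otherwise}.
\end{cases}
\tag{2}
$$
The model $Z_\theta$ prefers to write $\theta$, and it prefers the wrong action exactly at the tests that $\theta$ fails. The greedy policy of $Z_x$ is optimal.

**Algorithm 1 (RDA2C on a test-suite MDP).** Use the class (2), any initial parameter $\theta_1$, and any temperatures in $[1,2]$. In each round:

1. Run the current softmax policy for two episodes, with returns $G_1$ and $G_2$.
2. Label every step of episode $i$ with $\widehat A=G_i-(G_1+G_2)/2$, and add it to the buffer.
3. Refit and read out the policy by (1), breaking ties arbitrarily.

The labels are Monte Carlo returns with a batch-mean baseline. The algorithm uses no importance weights or exploration bonuses.

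### 4.3 Connections to key baselines

**Connection to PPO and AAPDA.** PPO and actor-accelerated policy dual averaging (Gao et al., 2026) carry a fixed number of networks between rounds. They are $m$-bit agents, where $m$ counts the weights and optimizer state at their working precision. Stored curvature matrices and target networks only add to $m$.

**Connection to POLITEX and finite windows.** POLITEX keeps all past critics (Abbasi-Yadkori et al., 2019). A variant that keeps $M$ models of $n$ bits has $m=Mn$. A replay window of $W$ episodes has $m=O(Wn\log D)$. Our lower bound therefore also limits how far either history can be truncated.

## 5 Theoretical Analysis

We first compare Algorithm 1 with all agents of bounded memory. The proofs are in Appendix A.

**Theorem 5.1 (Separation).** *There is a universal constant $c_0>0$ such that the following hold for both the parity and the sparse test-suite MDPs.*

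*(a) On every instance, with probability at least $0.9$, Algorithm 1 reaches the goal within $6400D$ episodes, using a policy of value at least $1-ne^{-n}$. Its buffer occupies $O(Dn\log D)$ bits.*

*(b) If an $m$-bit agent solves the family in $N$ episodes, then*
$$
\log N\ \ge\ c_0\,\frac{Dn}{(m+D)\log D}.
$$

For sparse tests, $D$ can be much larger than the model size $n$. Substituting into the theorem gives the following.

**Corollary 5.2 (The buffer is nearly incompressible).** *Fix an integer $k\ge1$ and use sparse tests with $D=2n^k$. Algorithm 1 solves the family with $O(n^k)$ episodes and $O(n^{k+1}\log n)$ bits. Every agent with $m\le n^k$ needs $2^{\Omega(n/\log n)}$ episodes. Every agent that solves the family in $\operatorname{poly}(n)$ episodes has $m=\Omega(n^{k+1}/\log^2n)$. The constants depend on $k$ and on the polynomial.*

For parity tests, the regression is efficient and the lower bound is nearly tight.

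**Theorem 5.3 (Exchange rate).** *Use parity tests. With probability $1-o(1)$, every regression in the first $6400D$ episodes of Algorithm 1 is solved by Gaussian elimination. For $n\log n\le m\le n^2$, the least number $N^\star(m)$ of episodes in which an $m$-bit agent can solve the family satisfies*
$$
\Omega\Big(\frac{n^2}{m\log n}\Big)\ \le\ \log N^\star(m)\ \le\ O\Big(\frac{n^2\log n}{m}\Big).
$$

In these families the actor and critic have short descriptions, but the environment does not. The last result shows that this feature is essential.

**Theorem 5.4 (One world model replaces the buffer).** *Let $\mathcal M$ be a finite class of possibly stochastic MDPs on common spaces, and let $\delta\in(0,1)$. Consider any learner with unlimited memory that runs $N$ episodes. There is a $\lceil\log|\mathcal M|\rceil$-bit agent that uses $N$ rounds, each running one policy for*
$$
O\big(N^2\delta^{-2}\log(2|\mathcal M|N/\delta)\big)
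$$
*episodes, with the following property. In every MDP of $\mathcal M$, the law of its sequence of $N$ policies is within total variation distance $\delta$ of the learner's.*

## 6 Conclusion and Future Work

There are fixed, deterministic environments in which regression on stale advantage labels is sample efficient, while every method with a substantially smaller memory is not. A realizable world model can stand in for the buffer. A realizable actor and critic cannot. Two questions remain: whether the logarithmic gaps can be closed, and whether an arbitrarily large polynomial gap between model size and memory can coexist with a polynomial-time regression.

## A Proofs

We first record the properties of the test families and prove the upper bound for replay. The lower bound then has three layers.

1. *Success requires many tests.* Before finding $x$, any agent sees many tests of large index.
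2. *Memory limits bypassing.* An agent can keep passing a test without seeing it again only by spending memory on that test.
3. *Rediscovery compounds.* A run with both properties is exponentially long.

### A.1 The test families

Put $\kappa=n/(16D)\le1/4$ and $d=\lceil\log D\rceil$. For a set $K$ of keys, let $\mu(K)$ be the fraction of tests in the family that every key of $K$ passes. Write
$$
\mu_x(K)=\mu(K\cup\{x\})/\mu(\{x\}).
$$

Keys $\theta_1,\dots,\theta_r$ form an *$x$-chain* if the family has tests $e_1,\dots,e_r$, all passed by $x$, such that $\theta_i$ fails $e_i$ and passes $e_1,\dots,e_{i-1}$. This notion does not depend on an instance. In any instance, keys whose first failures have distinct indices form an $x$-chain when sorted by that index.

A key $x$ is *tied to* $K$ if $\mu_x(K)>(1+1/L)\mu(K)$.

**Sparse tests.** Choose a multiple $q$ of $2^{-d}$ in $[2^{-3\kappa},2^{-2\kappa}]$. One exists because this interval has length at least $\kappa/3\ge1/D$. Let $w=8nd$, and identify $\mathbb F_{2^w}$ with $\mathbb F_2^w$. A test is a pair $(u,v)\in\mathbb F_{2^w}^2$. It defines the bits
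$$
\xi_i=\langle u^i,v\rangle,\qquad 0\le i<d2^n.
$$
Reading bit strings as integers, a key $\theta$ passes if $\xi_{d\theta}\cdots\xi_{d\theta+d-1}$ is less than $q2^d$. These bits are the generator of Alon et al. (1992), and the inclusion–exclusion step below follows Even et al. (1992).

**Lemma A.1.** *Both families have the following properties.*

- *(T1) For every key $x$, $\mu(\{x\})\ge2^{-4\kappa}$.*
- *(T2) $\mu_x(K)\le2^{-\kappa|K|}$ whenever $K$ is an $x$-chain of length at most $D$, or a single key other than $x$.*
- *(T3) If $\mu(K)\ge2^{-n/8}$, then for each key $\theta$, at most $2^{n/8+1}$ keys are tied to $K\cup\{\theta\}$.*

*Proof.* For parity tests, $\kappa=1/4$ and $\mu(K)=2^{-\operatorname{rank}\{(\theta,1):\theta\in K\}}$. This gives (T1) and the single-key case of (T2).

For an $x$-chain, the vectors $(\theta_i,1)$ and $(x,1)$ are linearly independent. Indeed, pairing a linear dependence with $e_i$, for the least $i$ that occurs in it, gives $1=0$. Hence $\mu_x(K)=2^{-|K|}$, which proves (T2).

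Finally, $\mu_x(K')=\mu(K')$ unless $(x,1)$ lies in the span of $\{(\theta',1):\theta'\in K'\}$. For $K'=K\cup\{\theta\}$, this span has at most $2/\mu(K)$ elements. This proves (T3).

For sparse tests, we first show that
$$
\big|\mu(K)/q^{|K|}-1\big|\le\eta:=2^{-n}\qquad\text{whenever }|K|\le D+2.\tag{3}
$$
Fix a set $I$ of bit positions. Each nonempty subset sum of $\{u^i:i\in I\}$ is a nonzero polynomial in $u$ of degree below $d2^n$. These powers are therefore linearly independent for all but $2^{|I|}d2^n$ values of $u$. When they are independent, a uniform $v$ makes the bits uniform. So the bits in $I$ are within total variation distance $2^{|I|}d2^{n-w}$ of uniform.

Let $S_i$ be the sum, over the $i$-element subsets of $K$, of the probability that all keys in the subset fail. For independent uniform bits this sum would be $S_i^\circ=\binom{|K|}{i}(1-q)^i$. With $s=2n$,
$$
\sum_{i\le s}|S_i-S_i^\circ|\le(D+3)^s\,2^{ds}\,d2^{n-w}\le2^{-3n}.
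$$
Since $(1-q)|K|\le3\kappa(D+2)\le n/4$, we also have $S_s^\circ\le(e/8)^{2n}\le2^{-3n}$. The Bonferroni inequalities of orders $s-1$ and $s$ give $|\mu(K)-q^{|K|}|\le2^{1-3n}$. As $q^{|K|}\ge2^{-n/4}$, this proves (3).

Note that $\eta=o(\kappa)$ and $\eta=o(1/L)$. Property (T1) follows from $\mu(\{x\})\ge q(1-\eta)$. In (T2), the keys of $K$ are distinct and differ from $x$, so for nonempty $K$,
$$
\mu_x(K)\le q^{|K|}\frac{1+\eta}{1-\eta}\le2^{-\kappa|K|}.
$$
For (T3), every set of $D+1$ keys has $\mu\le q^{D+1}(1+\eta)<2^{-n/8}$, so $|K|\le D$. If $x\notin K'=K\cup\{\theta\}$, then
$$
\frac{\mu_x(K')}{\mu(K')}\le\frac{1+\eta}{(1-\eta)^2}\le1+\frac1L.
$$
Thus at most $D+1\le2^{n/8+1}$ keys are tied to $K'$. ∎

### A.2 The upper bound for replay

*Proof of Theorem 5.1(a).* At a writing step of round $t$, the softmax departs from $\theta_t$ with probability at most $e^{-n}$. Over $100L$ rounds, the run can therefore be coupled, with error $200Lne^{-n}=o(1)$, to an ideal run in which both episodes always write $\theta_t$. We analyze the ideal run.

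The square $Z_\theta(s,a)^2$ does not depend on $\theta$. The regression (1) thus maximizes $\sum Z_\theta(s,a)\widehat A$ over the buffer. The two episodes of a round have identical writing steps and opposite labels, so these steps contribute zero. If the two returns agree, all labels in the round are zero.

Otherwise the episodes took different actions at the same test $c$, and we say that $c$ is *recorded*. Action $0$ has label $1/4$ and action $1$ has label $-1/4$. The round contributes $1/2$ if $\theta$ passes $c$ and $-1/2$ otherwise. Since $x$ passes every test, the minimizers in (1) are exactly the keys that pass all recorded tests.

If $\theta_t\ne x$, round $t$ therefore meets an unrecorded test. It records this test with probability $2p(1-p)\ge1/5$, where $p=1/(1+e^{2/\alpha})$ and $\alpha\in[1,2]$ is the temperature. At most $L$ tests can be recorded, so the expected number of rounds with $\theta_t\ne x$ is at most $5L$.

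By Markov's inequality, one of the first $100L$ rounds has $\theta_t=x$ with probability at least $19/20$. That round reaches the goal, and its policy has value at least $1-ne^{-n}$. These rounds contain $200L=6400D$ episodes. An episode is specified by its key, last state, last action, and label, which take $O(n\log D)$ bits. ∎

### A.3 Layer 1: success requires many tests

Draw $x$ uniformly. Given $x$, draw $c_1,\dots,c_L$ independently and uniformly from the tests that $x$ passes, and call this conditional law $\mathbb P_x$. By (T2), some other key passes all $L$ tests with probability at most $2^n2^{-\kappa L}=2^{-n}$. Outside this event, the list is an instance. On this event, we let every passing key lead to the goal.

Absorb the randomness of the policies into $\omega$ and fix $\omega$. The writing states reveal nothing, so the keys written in round $t$ are functions of $(t,\sigma_t)$.

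A *strategy* is a deterministic rule, with no memory limit, that adaptively submits at most $N$ keys. After each key it sees the index and value of the first failed test, if there is one. Taking an agent's episodes in order defines a strategy.

Break each submission into *checks* of the key against $c_1,c_2,\dots$, stopping at the first failure. A test is *hidden* until some key fails it in a check, and *revealed* afterwards. For a hidden test $j$, let $K_j$ be the set of keys that have been checked against it so far.

Every history of checks is a product event in $(c_1,\dots,c_L)$. Hence, given $x$ and the history, the hidden tests are independent, and $c_j$ is uniform on the tests passed by $K_j\cup\{x\}$.

**Lemma A.2 (Hidden tests are hard to pass).** *Fix $x$, a strategy, $\epsilon\in(0,1)$, and a set $H$ of indices. The probability under $\mathbb P_x$ that every $j\in H$ is at some time hidden with $\mu_x(K_j)\le\epsilon$ is at most $\epsilon^{|H|}$.*

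*Proof.* Let $Y_j=\mathbf 1\{j\text{ is hidden}\}/\mu_x(K_j)$, held constant once it is at least $1/\epsilon$. Initially $Y_j=1$. A check of $\theta$ against a hidden test $j$ passes with probability $\mu_x(K_j\cup\{\theta\})/\mu_x(K_j)$. It therefore does not increase $Y_j$ in conditional expectation, and it changes no other $Y_i$. Checks against revealed tests change nothing.

Thus $\prod_{j\in H}Y_j$ is a nonnegative supermartingale. On the stated event its final value is at least $\epsilon^{-|H|}$. Apply Markov's inequality. ∎

**Lemma A.3.** *Let $N\le2^{n/8}$ and fix a strategy that does not depend on $x$. The probability that it submits $x$ while at most $2D$ tests are revealed is $o(1)$.*

*Proof.* Let $\mathbb P_0$ draw the tests independently and uniformly from the whole family. The likelihood ratio of a history is
$$
\frac{\mathbb P_x(\text{history})}{\mathbb P_0(\text{history})}
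=\prod_{j\text{ revealed}}\frac{\mathbf 1\{x\text{ passes }c_j\}}{\mu(\{x\})}
\prod_{j\text{ hidden}}\frac{\mu_x(K_j)}{\mu(K_j)}.\tag{4}
$$
Call a history *ordinary* if at most $2D$ tests are revealed and every hidden test has $\mu(K_j)\ge2^{-n/8}$. Say that a check of $\theta$ against test $j$ *touches* $x$ if $\theta=x$, or if $j$ is hidden and $x$ is tied to $K_j\cup\{\theta\}$. This is determined by $x$ and the history before the check.

On the event of the lemma, some check touches $x$. Consider the history just before the first such check. At most $2D$ tests are revealed in it, and $x$ is not tied to $K_j$ for any hidden $j$.

Suppose this history is ordinary. By (T1), the ratio (4) is at most $2^{8\kappa D}(1+1/L)^L\le e\,2^{n/2}$. A run under $\mathbb P_0$ has at most $NL$ checks. By (T3), each check made from an ordinary history touches at most $2^{n/8+2}$ keys. Averaging over $x$, this case has probability at most
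$$
2^{-n}\cdot e\,2^{n/2}\cdot NL\cdot2^{n/8+2}=O(2^{-3n/16}).
$$

If the history is not ordinary, some hidden test has $\mu(K_j)<2^{-n/8}$. Since $x$ is not tied to $K_j$, we get $\mu_x(K_j)\le2^{1-n/8}$. By Lemma A.2, this case has probability at most $L2^{1-n/8}=o(1)$. ∎

### A.4 Layer 2: memory limits bypassing

The *trace* of a run is the sequence $j_1,j_2,\dots$ of the indices of the tests seen in successive episodes. It stops just before the first visit to the goal, or after $N$ episodes if that comes first. Set
$$
r=\big\lceil256(m+D+2n)/n\big\rceil.
$$
An index $j$ is *bypassed at position $s$* if some segment $j_s,\dots,j_{s'}$ of the trace contains $2r$ distinct values larger than $j$ and does not contain $j$.

**Lemma A.4.** *Let $N\le2^{n/64}$ and $r\le D$. With probability $1-o(1)$, at every position of the trace of an $m$-bit agent, at most $D/16$ indices in $(D/2,D]$ are bypassed.*

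*Proof.* Fix $x$. For each $t\le N$ and $\sigma\in\{0,1\}^m$, define a *restarted run*: start the agent in round $t$ with state $\sigma$, declare all tests hidden, and run for $N$ episodes. Each restarted run is a strategy chosen independently of the tests. We exclude two events.

The first is that some restarted run has $h=\lceil D/16\rceil$ indices $j\le D$, each at some time hidden with $\mu_x(K_j)\le2^{-\kappa r}$. By Lemma A.2 and a union bound, its probability is at most
$$
N2^m2^D\,2^{-\kappa rh}\le N2^{m+D-rn/256}\le N2^{-2n}.
$$

The second is that, for some $(t,\sigma)$, the first $N$ keys of round $t$ contain an $x$-chain of length $r$ whose members all pass $c_1,\dots,c_{D/2}$. For fixed $(t,\sigma)$ there are at most $N^r$ candidate chains, and they do not depend on the tests. By (T2), the probability is at most
$$
N2^mN^r\,2^{-\kappa rD/2}\le N2^{m-rn/64}\le N2^{-2n}.
$$

Suppose that neither event occurs. Then each round contributes fewer than $r$ distinct values above $D/2$ to the trace.

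Let $j\in(D/2,D]$ be bypassed at a position in round $t$. At least $r$ of the $2r$ witnessing values occur after round $t$ and before the next occurrence of $j$. The corresponding keys form an $x$-chain and all pass $c_j$. In the run restarted from $(t+1,\sigma_{t+1})$, test $j$ is therefore at some time hidden with $\mu_x(K_j)\le2^{-\kappa r}$. Fewer than $h$ indices have this property. ∎

### A.5 Layer 3: rediscovery compounds

The last layer is deterministic. Put $R=4(d+1)r$.

**Lemma A.5.** *Suppose that a trace contains $R$ distinct values above $D$, and that at each position at most $D/16$ indices in $(D/2,D]$ are bypassed. Then its length is at least $2^{\lfloor D/(16R)\rfloor}$.*

*Proof.* A *node of depth $i$* consists of an interval $I$ of positions, an integer $k\in[D/2,D]$, and a set of indices $F\subseteq(k,D]$ such that:

1. $I$ contains at least $R$ distinct values above $k$;
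2. every index in $F$ is bypassed at every position of $I$;
3. $k+2|F|\ge D-4Ri$.

The whole trace, with $k=D$ and $F=\emptyset$, is a node of depth zero. It suffices to show that, when $i+1\le D/(16R)$, the interval of a depth-$i$ node contains two disjoint intervals of depth-$(i+1)$ nodes.

Condition 2 gives $|F|\le D/16$, so condition 3 gives $k\ge5D/8+4R$. Cut $I$ into consecutive parts $I_1,\dots,I_{2d+2}$, each containing at least $2r$ distinct values above $k$. This is possible by condition 1.

An index in $(D/2,k]$ that is absent from $I_p$ is bypassed at the first position of $I_p$. So at most $D/16$ of these indices are absent, and at least $R$ are present. Let $y_p$ be the least integer such that $I_p$ contains $R$ distinct values in $(k-y_p,k]$. Then $1\le y_p\le k-D/2$.

Some $p\in\{1,\dots,d\}$ satisfies $y_p\le2y_{p+1}$, since otherwise $y_1>2^d\ge D$. Likewise, some $p\in\{d+2,\dots,2d+1\}$ does. We turn each of these two parts into a node.

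Let $y=\min(y_p,y_{p+1})\ge y_p/2$. Each of $I_p$ and $I_{p+1}$ contains at most $R$ distinct values in $(k-y,k]$. Let $E$ be the set of indices in this range that occur in neither part. Then $|E|\ge y_p/2-2R$. Every index in $E$ is bypassed throughout $I_p$, because $I_{p+1}$ supplies $2r$ larger values before that index can occur again.

Set $k'=k-y_p$ and $F'=F\cup E$. The union is disjoint and lies in $(k',D]$. Conditions 1 and 2 hold for $(I_p,k',F')$, and
$$
k'+2|F'|\ge k-y_p+2|F|+y_p-4R\ge D-4R(i+1).
$$
This is condition 3. ∎

### A.6 Final memory bound

*Proof of Theorem 5.1(b).* Since $n\le4D$, we have $r=O((m+D)/n)$ and $R=O((m+D)\log D/n)$. Choose $c_0\le1/64$ small enough that
$$
c_0\frac{Dn}{(m+D)\log D}\le\frac{D}{48R}.
$$
Suppose that $\log N$ is smaller than the left side. Then $N\le2^{n/64}$.

If $N=1$, Lemma A.3 shows that the agent succeeds with probability $o(1)$. If $N\ge2$, then $r\le R\le D$ and $\lfloor D/(16R)\rfloor>\log N$. Outside an event of probability $o(1)$, the tests form an instance, the event of Lemma A.3 does not occur, and the conclusion of Lemma A.4 holds.

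A successful run then has more than $2D$ distinct values in its trace. At least $D\ge R$ of them exceed $D$. By Lemma A.5 the trace is longer than $N$, which is impossible.

The success probability is thus $o(1)$, uniformly in $\omega$. Averaging over $\omega$ and conditioning on the tests forming an instance, we obtain an instance on which the agent succeeds with probability $o(1)$. ∎

### A.7 The exchange rate for parity tests

*Proof of Theorem 5.3.* In the ideal run of Appendix A.2, the minimizers of (1) are the solutions of the recorded linear equations. This proves the first assertion. The lower bound is Theorem 5.1(b) with $D=n/4$.

For the upper bound, we adapt the recursive cutting-plane method of Blanchard et al. (2023) to $\mathbb F_2$. Split the coordinates into $k=\lceil n/B\rceil$ blocks of size at most $B$. Call a linear equation *valid* if $x$ satisfies it.

For $0\le i\le k$ and an assignment $z$ to the blocks above $i$, we define a deterministic procedure. It either reaches the goal or determines a valid equation $E(i,z)$ that involves only those blocks and is violated by $z$. For $i=0$, it submits $z$ and takes the failed test.

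For $i\ge1$, it chooses successive values $u_1,u_2,\dots$ for block $i$. The value $u_s$ is the lexicographically first one for which $(u_s,z)$ satisfies $E(i-1,(u_{s'},z))$ for all $s'<s$. The admissible values form an affine subspace that strictly shrinks at each step. After at most $B+1$ steps it is empty.

An inconsistent linear system has a subset of equations that sums to $0=1$. The sum of the corresponding equations $E(i-1,(u_s,z))$ is valid, has no coefficients in block $i$, and is violated by $z$. This sum is $E(i,z)$. At the top level, $E(k,\emptyset)$ would be the valid equation $0=1$, so the procedure reaches the goal.

To save memory, each call returns only one requested block of coefficients. Let $a_s$ be block $i$ of the coefficients of $E(i-1,(u_s,z))$. With $z$ fixed, that equation reads $\langle a_s,u+u_s\rangle=1$. A first pass therefore finds the inconsistent subset while storing only the pairs $(u_s,a_s)$. A second pass repeats the calls in that subset and sums the requested block.

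Each call makes at most $2B+2$ recursive calls. Each stack frame takes $O(B^2+\log n)$ bits, and $z$ is read from the frames above it. Take $B=\lfloor c_1m/n\rfloor$ for a small constant $c_1>0$. Then the stack takes $O(nB)\le m$ bits, and the number of episodes is at most $(2B+2)^k=2^{O(n^2\log n/m)}$. ∎

### A.8 Regenerating the buffer from a model

We use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). For distributions on a finite set, there is a map $\operatorname{Samp}(P,\zeta)$, with a random seed $\zeta$, that has law $P$ and satisfies
$$
\Pr\big[\operatorname{Samp}(P,\zeta)\ne\operatorname{Samp}(Q,\zeta)\big]\le2\operatorname{TV}(P,Q).
$$

*Proof of Theorem 5.4.* Let $\omega$ contain the learner's coins and independent seeds $\zeta_1,\dots,\zeta_N$. Write $P_M^\pi$ for the law of an episode of $\pi$ in $M$.

Each model $M$ defines an *imagined history* $h_t(M)$, starting from the empty history. Its $t$-th episode is $\operatorname{Samp}(P_M^\pi,\zeta_t)$, where $\pi$ is the learner's choice after $h_{t-1}(M)$. For the true model $M^\star$, this history has the law of a real run of the learner.

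The agent stores one model $\widehat M$. In round $t$ it recomputes $h_{t-1}(\widehat M)$ and runs the learner's next policy $\pi_t$ for $b$ episodes. It then selects a new model from
$$
\mathcal M_t=\{M\in\mathcal M:h_{t-1}(M)=h_{t-1}(\widehat M)\}.
$$
The selection is the minimum-distance estimate (Yatracos, 1985). It minimizes the largest discrepancy from the empirical distribution on the sets $\{P_M^{\pi_t}>P_{M'}^{\pi_t}\}$, for $M,M'\in\mathcal M_t$.

Suppose that $h_{t-1}(\widehat M)=h_{t-1}(M^\star)$, so that $M^\star\in\mathcal M_t$. The total variation error of the selected episode law is at most twice the largest empirical deviation on these sets. There are at most $|\mathcal M|^2$ sets. By Hoeffding's inequality, a batch size $b$ of the stated order makes the error at most $\delta/(4N)$, except with probability $\delta/(2N)$.

The selection does not use $\zeta_t$. Given this accuracy, the new model and $M^\star$ imagine different $t$-th episodes with probability at most $\delta/(2N)$. Their earlier episodes agree by the definition of $\mathcal M_t$. A union bound over the $N$ rounds completes the proof. ∎

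### A.9 Scope of the guarantee

The separation is a worst-case statement about constructed environments and a nonconvex score class. It does not identify the cause of RDA2C's benchmark gains. The initial policy generally does not cover the optimal policy, so Theorem 5.1(a) lies outside the coverage-based analysis of Peng et al. (2026).

The lower bound counts bits in any format. It does not exclude a network large enough to memorize the buffer. The random seed is free in both the lower bound and Theorem 5.4. We claim no computational efficiency for the regression with sparse tests or for the agent of Theorem 5.4.

## B Related Work

### B.1 Replay, aggregation, and models

DAgger aggregates training data across rounds (Ross et al., 2011), POLITEX aggregates critics, and RDA2C aggregates advantage labels. Their analyses give conditions under which aggregation suffices. Theorem 5.1 shows that a memory of comparable size can be necessary. The lower bounds for policy learning of Krishnamurthy et al. (2025) and Li (2026) hold regardless of memory, so they do not distinguish the two designs.

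Sun et al. (2019) separate model-based from model-free learning in sample complexity, while Theorems 5.1 and 5.4 contrast them in memory. Theorem 5.4 is a form of generative replay (Shin et al., 2017). Its use of correlated sampling comes from replicable learning (Bun et al., 2023).

### B.2 Memory lower bounds for learning

Raz (2016) proves that learning parity from a stream of random examples needs quadratic memory or exponentially many samples. Garg et al. (2018) extend this to many classes. These bounds do not apply under Definition 3.1, because a batch of $O(n)$ examples learns any class of $2^n$ predictors to constant accuracy.

Chen et al. (2022) prove that a continual learner needs memory linear in the number of tasks, and that a few additional passes greatly reduce this requirement. Our agent may revisit any state it can reach. The feedback in our MDPs is an equivalence query (Angluin, 1988) answered by a fixed teacher.

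### B.3 Memory lower bounds for adaptive queries

Restarting a computation from every memory state goes back to Borodin and Cook (1982). Marsden et al. (2022) show that an optimizer with small memory must repeatedly rediscover constraints to produce new vectors orthogonal to them. Layer 2 uses both ideas.

The closest lower bound is that of Blanchard (2024), who nests such rediscoveries for convex feasibility. That result concerns subquadratic memory and one query at a time, with an oracle whose responses change during the run. Pebbling arguments give strong memory bounds for purpose-built computations (Paul and Tarjan, 1978; Dziembowski et al., 2011), and Layer 3 is in their spirit.

Theorem 5.1 combines a fixed environment, unrestricted batches, and a memory requirement exceeding any prescribed polynomial in the model size. It does so for a problem that plain regression on a replay buffer solves.
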